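# Round-efficient Stochastic Convex Optimization with Low Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization in which $N$ stochastic gradients are computed in $K$ sequential rounds. For smooth objectives, accelerated minibatch SGD attains the optimal error $O(N^{-1/2})$ in $O(N^{1/4})$ rounds, and smoothness alone allows nothing better. In many learning problems, however, the Hessians are dominated by an unknown matrix of bounded trace. We show that the required number of rounds is then $\widetilde\Theta(N^{1/6})$. More generally, if the dominating matrix has bounded Schatten $p$-norm for some $p>1$, the number is $\Theta(N^{p/(4p+2)})$. Our algorithm spreads each batch over nearby points, needs only bounded gradient variance, and has no dependence on the dimension. The lower bounds hold for all randomized parallel algorithms.

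We also consider Lipschitz objectives in dimension $d$, with each batch computed at a single point. Although $\widetilde O(d)$ exact gradients suffice, we prove that a sample-optimal algorithm needs $\widetilde\Omega(d^{8/7})$ rounds, and that $\widetilde O(d^2)$ rounds suffice for near-optimal sample complexity. In particular, the complexity of stochastic convex optimization is not the sum of its noiseless and statistical complexities. This answers a question of Marsden, O'Carroll, Sidford and Zhang in the negative.

## 1 Introduction

This paper belongs to the line of work on the number of sequential steps needed for stochastic convex optimization, see for instance [Cotter et al., 2011; Dekel et al., 2012; Duchi et al., 2012; Woodworth et al., 2018; Carmon et al., 2023]. In this setting (defined formally in Section 2.2), an algorithm minimizes a convex function $f$ that has a minimizer of norm at most $R$, using unbiased gradient estimates of variance at most $\sigma^2$. It works in rounds, and all gradients of a round are computed in parallel. Writing $S=\sigma R/\epsilon$, accuracy $\epsilon$ requires $\Omega(S^2)$ samples. The question is how few rounds are needed when only $O(S^2)$ samples are used, that is, how far the computation can be parallelized without wasting work.

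If $f$ is $\beta$-smooth and $Q=\beta R^2/\epsilon$, accelerated minibatch SGD needs $O(\sqrt Q)$ rounds [Lan, 2012; Cotter et al., 2011], and this is optimal in high dimension [Woodworth et al., 2018]. The parameter $\beta$ describes only the direction of largest curvature, and often much more is known. For example, in a generalized linear model with a smooth loss and features $a$, all Hessians are dominated by a multiple of $\mathbb E[aa^\top]$. The usual normalization $\mathbb E\|a\|^2\le1$ bounds the whole trace of this matrix.

With exact gradients such structure is known to help. Conjugate gradient benefits from decaying eigenvalues [Axelsson and Lindskog, 1986]. For quadratics of bounded trace, Liu et al. [2023] improve the exponent from $1/2$ to $1/3$, with weaker improvements for convex functions that have a Lipschitz Hessian. Likewise, cutting-plane methods need only $\widetilde O(d)$ gradients in dimension $d$. These methods rely on accurate gradients, while a sample-optimal algorithm with $K$ rounds sees noise of size about $\sqrt K\epsilon/R$ in a typical round. It is therefore not clear whether their speedups survive.

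Our main contribution is to determine the round complexity under a bound on the trace, or on any Schatten norm. Suppose the curvature of $f$ is dominated by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We give an algorithm which, with $K$ rounds and $N$ samples, has error
$$O\left(\frac{(\lambda_1+\dots+\lambda_K)R^2}{K^3}+\frac{\lambda_1R^2}{N}+\frac{\sigma R}{\sqrt N}\right).$$
The last two terms are the guarantee of fully sequential SGD. The first is the accelerated rate, with the largest eigenvalue replaced by the average of the $K$ largest. If the trace is at most $\beta$, this gives $O(Q^{1/3})$ rounds. If the Schatten $p$-norm is at most $\beta$, it gives $O(Q^{p/(2p+1)})$ rounds. We prove lower bounds that match up to a constant for $p>1$, and up to a logarithmic factor for $p=1$.

The closest earlier algorithm is that of Carmon et al. [2023]. It uses $\widetilde O(d^{1/3}(GR/\epsilon)^{2/3})$ rounds when $G^2$ bounds the second moment of the stochastic gradients. That work does not consider spectral assumptions, but its approach, used with smoothing radius $\sqrt{\epsilon/\beta}$, also leads to the exponent $1/3$ for $p=1$, with extra logarithmic factors and with $G$ in place of $\sigma$. Because it smooths in all $d$ directions, it gives no dimension-free bound for $p>1$. We are not aware of an earlier parallel lower bound under a constraint on the trace.

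Our second contribution concerns low ambient dimension and ordinary minibatches, in which all queries of a round are made at one point. A cutting-plane method run on averaged gradients uses $\widetilde O(d)$ rounds and $\widetilde O(d+dS^2)$ samples. Marsden et al. [2025] remove the factor $d$ on the statistical term when the noise is isotropic, and leave open whether $\widetilde O(d+S^2)$ queries suffice under bounded variance alone.

We show that they do not: for $S^2=d$, every algorithm needs $\Omega(d^{9/8}/\log d)$ queries. Moreover, $\widetilde\Omega(dS^2)$ samples are necessary to finish in $\widetilde O(d)$ minibatch rounds. On the positive side, we improve the query complexity from $\widetilde O(d+dS^2)$ to $\widetilde O(d+dS+S^2)$. Table 1 collects these results.

| Reference | Assumption | Points per round | Rounds | Samples |
|---|---|---|---|---|
| Lan [2012] | $\lambda_1\le\beta$ | one | $Q^{1/2}$ | $S^2+Q^{1/2}$ |
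| Theorem 1 | Schatten $p$-norm $\le\beta$ | many | $Q^{p/(2p+1)}$ | $S^2+Q$ |
| Theorem 2 (lower bound) | Schatten $p$-norm $\le\beta$ | many | $Q^{p/(2p+1)}$ | any polynomial |
| Cutting planes, see Marsden et al. [2025] | Lipschitz on $\mathbb R^d$ | one | $d$ | $dS^2+d$ |
| Theorem 3 (lower bound) | Lipschitz on $\mathbb R^d$ | one | $d(d/\theta)^{1/7}$ | $\theta S^2$ |
| Theorem 4 | Lipschitz on $\mathbb R^d$ | one | $d^2/\theta$ | $\theta S^2+d^2/\theta$ |

*Table 1: Rounds and samples needed for accuracy $\epsilon$, up to logarithmic factors. Here $S=\sigma R/\epsilon$, $Q=\beta R^2/\epsilon$, and $1\le\theta\lesssim d/\log d$ is the allowed overhead in samples.*

On the technical side, our main algorithm uses the reweighted Gaussian queries of Carmon et al. [2023], which let one round of queries support many adaptive steps within a small ball. The exponent $3$ has the same origin as in ball acceleration [Bubeck et al., 2019; Carmon et al., 2020]. Running SGD inside an accelerated step resembles gradient sliding [Lan, 2016], and our treatment of unfinished steps resembles the momentum damping of Carmon et al. [2022].

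The main new ingredient is that we smooth only within a subspace that gains one direction per round, and take a single aggregated step outside it. These steps are mutually orthogonal, so both their cost and the smoothing bias are controlled by $\lambda_1+\dots+\lambda_K$. No subproblem has to be solved accurately, which is why no logarithmic factors appear.

**Other models of parallelism:** Woodworth et al. [2021] allow each machine to make adaptive queries between communication rounds. Agafonov et al. [2026] reduce the number of rounds by using stochastic Hessians and assuming that the Hessian is Lipschitz. We use neither local steps nor higher-order smoothness.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_H^2=x^\top Hx$ for $H\succeq0$. The eigenvalues of $H$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>d$. Its Schatten norm is $\|H\|_p=(\sum_i\lambda_i^p)^{1/p}$, so that $\|H\|_1=\operatorname{Tr}H$. For an orthogonal projection $P$ we let $P^\perp=I-P$.

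We use two standard facts. The first is Ky Fan's inequality: orthonormal vectors $u_1,\dots,u_k$ satisfy $\sum_i\|u_i\|_H^2\le\lambda_1+\dots+\lambda_k$. The second [Ball, 1997] is that if $v$ is uniform on the unit sphere of a $k$-dimensional subspace and $x$ is fixed, then
$$\Pr\big(|\langle v,x\rangle|>\omega\|x\|\big)\le2e^{-k\omega^2/2}.\tag{1}$$

### 2.2 Problem setup: stochastic convex optimization in rounds

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and has a minimizer $x^*$ with $\|x^*\|\le R$. A query at $x$ returns a vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, drawn with fresh randomness.

**Definition 1.** An algorithm with $K$ rounds and $N$ samples makes at most $N$ queries, in at most $K$ batches. The size and the query points of a batch may depend on the answers to earlier batches and on internal randomness. It is a *minibatch algorithm* if all queries within each batch are made at the same point. It *attains accuracy* $\epsilon$ if its output $\hat x$ satisfies $f(\hat x)-f(x^*)\le\epsilon$ with probability at least $3/4$.

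**Definition 2.** We say $f$ is $H$-smooth, for a matrix $H\succeq0$, if
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_H^2\quad\text{for all }x,h.$$

The following assumption is used in Section 3 and in Theorem 1.

**Assumption 1.** The function $f$ is $H$-smooth for an unknown $H$. The algorithm is given $R$, $\sigma$, and positive numbers $L\le\Lambda$ such that $L\ge\lambda_1$ and $\Lambda\ge\lambda_1+\dots+\lambda_K$.

Under this assumption we normalize $f(x^*)=0$. Then $\nabla f$ is $L$-Lipschitz and $\|\nabla f(x)\|^2\le2Lf(x)$.

## 3 Reweighted Steps in a Growing Subspace

For a subspace $U$ with orthogonal projection $P$, and for $\rho>0$, define
$$f_{U,\rho}(x)=\mathbb Ef(x+\rho\xi),\qquad \xi\sim\mathcal N(0,P).$$
This function is convex and $H$-smooth. It is also nondecreasing in $\rho$, because the right-hand side is an even convex function of $\rho$. By Jensen's inequality and Definition 2,
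$$f\le f_{U,\rho}\le f+\tfrac{\rho^2}2\operatorname{Tr}(PH),\qquad f_{U+\mathbb Ru,\rho}\le f_{U,\rho}+\tfrac{\rho^2}{2}\|u\|_H^2\tag{2}$$
for every unit vector $u\perp U$.

The following lemma is the estimator of Carmon et al. [2023], restricted to $U$. It turns a query drawn around $\bar x$ into a stochastic gradient at a nearby point, which may be chosen after the query was submitted.

**Lemma 1.** Let $F=f_{U,\rho}$ and $\bar x\in\mathbb R^d$, and let $h\in U$ satisfy $\|h\|\le1$. Let $g$ be the answer at $\bar x+\rho\xi$, where $\xi\sim\mathcal N(0,P)$, and set $\hat g=e^{\langle h,\xi\rangle-\|h\|^2/2}g$. Then $\mathbb E\hat g=\nabla F(\bar x+\rho h)$. Moreover, every $x'$ with $\|x'-\bar x-2\rho h\|^2\le2\rho^2$ satisfies
$$\mathbb E\|\hat g\|^2\le3\sigma^2+11LF(x')+11L^2\rho^2 .$$

*Proof.* The first claim follows from the identity $\mathbb E[e^{\langle h,\xi\rangle-\|h\|^2/2}\psi(\xi)]=\mathbb E\psi(\xi+h)$. The same identity with $2h$ in place of $h$ gives
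$$\mathbb E\|\hat g\|^2\le e^{\|h\|^2}\big(\sigma^2+\mathbb E\|\nabla f(\bar x+2\rho h+\rho\xi)\|^2\big).$$
The squared gradient on the right is at most
$$2\|\nabla f(x'+\rho\xi)\|^2+4L^2\rho^2\le4Lf(x'+\rho\xi)+4L^2\rho^2.$$
The second claim follows since $e\le3$ and $4e\le11$. ∎

Algorithm 1 maintains the two sequences $y,z$ of an accelerated method, together with a weight $A$. In each round it uses the batch to run SGD within $U$, and it stops early if the accumulated step becomes longer than $\Gamma$. It then takes one step outside $U$ and adds the direction of that step to $U$. The point $z$ moves by only half of the accumulated step. This leaves a negative term in the analysis, which will bound the number of early stops.

> **Algorithm 1: Accelerated Reweighted SGD in a Growing Subspace**
>
> **Data:** number of rounds $K\ge2$, batch size $b$, step size $\eta$, radius $\Gamma$.
>
> Set $A=1$, $y=z=0$ and $U=\{0\}$. Repeat the following $K$ times, and then return $y$.
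>
> 1. Set $\tau=A^{-1/3}$, $\rho=\tau\Gamma$, $w=A^{2/3}/b$ and $\bar x=(1-\tau)y+\tau z$. Let $P$ be the projection onto $U$.
> 2. Draw independent $\xi_1,\dots,\xi_b\sim\mathcal N(0,P)$. In one round, obtain the answers $g_t$ at the points $\bar x+\rho\xi_t$.
> 3. Set $s_0=0$. For $t=1,2,\dots$ compute
> $$h_t=-Ps_{t-1}/\Gamma,\qquad x_t=\bar x+\rho h_t,\qquad s_t=s_{t-1}+\eta w\,e^{\langle h_t,\xi_t\rangle-\|h_t\|^2/2}g_t .$$
> Stop at the first index $m$ for which $\|s_m\|>\Gamma$ or $m=b$.
> 4. Set $v=P^\perp s_{m-1}$, and $x_t'=x_t-\tau v$ for $t\le m$.
> 5. Replace $(A,y,z,U)$ by $A^+=A+mw/2$, $\ z^+=z-s_m/2$, $\ U^+=U+\mathbb Rv$, and
> $$y^+=\frac1{A^+}\Big[\big(A-mw(\tfrac1\tau-1)\big)y+w(\tfrac1\tau-\tfrac12)\sum_{t\le m}x'_t\Big].$$

Since $mw/\tau\le A$, the point $y^+$ is a convex combination of $y$ and the points $x_t'$.

We call a round *truncated* if $\|s_m\|>\Gamma$. For $a\ge1$ we have $(a+\frac17)^3\le a^3+\frac12a^2\le(a+\frac16)^3$. Hence $A^{1/3}$ grows by at most $1/6$ in every round, and by at least $1/7$ in a round that is not truncated. In particular, $A^{1/3}\le K$ throughout the run.

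We track the nonnegative potential
$$\Phi=A\,f_{U,\rho}(y)+\|z-x^*\|^2/\eta,\qquad \rho=\Gamma A^{-1/3}.$$

**Lemma 2.** Suppose that $22\eta LK^2\le b$. Fix a round, and let $u=v/\|v\|$, with $u=0$ if $v=0$. Conditioned on the preceding rounds,
$$\mathbb E\Big[\Phi^++\frac{\|s_m\|^2}{4\eta}\Big]\le\Phi+\Gamma^2\Lambda+K\Gamma^2\,\mathbb E\|u\|_H^2+\frac{3\eta\sigma^2K^4}{b}.$$

*Proof.* Write $F=f_{U,\rho}$, $\Delta_t=s_t-s_{t-1}$ and $z_t=z-Ps_{t-1}$, so that $x_t=(1-\tau)y+\tau z_t$. All sums below range over $t\le m$. Convexity and $H$-smoothness of $F$ give
$$F(x_t)-(1-\tau)F(y)-\tau F(x^*)\le\tau\langle\nabla F(x_t),z_t-x^*\rangle,$$
$$F(x'_t)\le F(x_t)-\tau\langle\nabla F(x_t),v\rangle+\tfrac{\tau^2}2\|v\|_H^2 .$$
Adding these inequalities, multiplying by $w/\tau$ and summing over $t$, we obtain
$$\frac w\tau\sum_t\big(F(x'_t)-(1-\tau)F(y)\big)\le w\sum_t\langle\nabla F(x_t),z_t-x^*-v\rangle+mw\Big(F(x^*)+\frac\tau2\|v\|_H^2\Big).\tag{3}$$

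We first bound the inner products. The event $\{t\le m\}$ and the vector $h_t$ are determined by the first $t-1$ samples, and $\|h_t\|\le1$ on this event. By Lemma 1, the conditional mean of $\Delta_t$ is therefore $\eta w\nabla F(x_t)$. Thus
$$\delta=s_m-\eta w\sum_t\nabla F(x_t)$$
is a stopped martingale, and $\mathbb E\|\delta\|^2\le\mathbb E\sum_t\|\Delta_t\|^2$. For the same reason, $\eta w\sum_t\langle\nabla F(x_t),z_t-x^*\rangle$ has the same expectation as
$$\sum_t\langle\Delta_t,z_t-x^*\rangle=\langle s_m,z-x^*\rangle-\tfrac12\|Ps_m\|^2+\tfrac12\sum_t\|P\Delta_t\|^2 .$$

The vector $v$ depends on later samples, so we bound its contribution pathwise. Using $P^\perp s_m-v=P^\perp\Delta_m$ and $\langle\delta,v\rangle\le\frac12\|\delta\|^2+\frac12\|v\|^2$,
$$-\eta w\sum_t\langle\nabla F(x_t),v\rangle=\langle\delta-P^\perp s_m,v\rangle\le-\tfrac12\|P^\perp s_m\|^2+\tfrac12\|P^\perp\Delta_m\|^2+\tfrac12\|\delta\|^2 .$$
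The update of $z$ gives $\langle s_m,z-x^*\rangle=\|z-x^*\|^2-\|z^+-x^*\|^2+\frac14\|s_m\|^2$. Combining the last three relations,
$$\mathbb E\Big[\eta w\sum_t\langle\nabla F(x_t),z_t-x^*-v\rangle\Big]\le\mathbb E\Big[\|z-x^*\|^2-\|z^+-x^*\|^2-\tfrac14\|s_m\|^2+\sum_t\|\Delta_t\|^2\Big].\tag{4}$$

Next we bound the squared increments. We have $\bar x+2\rho h_t-x'_t=\rho h_t+\tau v$, which is a sum of two orthogonal vectors of norm at most $\rho$. The second bound in Lemma 1 holds simultaneously for all admissible $x'$, so it applies to $x'_t$. Since $22\eta wL\le1$,
$$\frac1\eta\mathbb E\sum_t\|\Delta_t\|^2\le\mathbb E\Big[\frac w2\sum_tF(x'_t)+mw\big(3\eta w\sigma^2+\tfrac12L\rho^2\big)\Big].\tag{5}$$

By convexity and the definition of $y^+$, the quantity $A^+F(y^+)-AF(y)$ is at most the left-hand side of (3) minus $\frac w2\sum_tF(x_t')$. Also, $mw\le\tau^{-2}\le K^2$ and $\|v\|\le\Gamma$, while (2) and Ky Fan's inequality give $F(x^*)\le\rho^2\Lambda/2$. Hence (3), (4) and (5) yield
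$$\mathbb E\Big[A^+F(y^+)+\frac{\|z^+-x^*\|^2}\eta+\frac{\|s_m\|^2}{4\eta}\Big]\le\Phi+\Gamma^2\Lambda+\frac{K\Gamma^2}2\mathbb E\|u\|_H^2+\frac{3\eta\sigma^2K^4}b .$$

It remains to replace $F$ by $f_{U^+,\rho^+}$. Since $\rho^+\le\rho$, (2) shows that this adds at most $\frac12A^+(\rho^+)^2\|u\|_H^2\le\frac12K\Gamma^2\|u\|_H^2$. ∎

## 4 Optimal Round Complexity under Spectral Decay

We can now state the main result.

**Theorem 1.** Suppose Assumption 1 holds, and let $N=Kb$. Run Algorithm 1 with
$$\Gamma=\frac{14R}{\sqrt K},\qquad\frac1\eta=\max\Big\{400\Lambda,\ \frac{22LK^2}b,\ \frac{2\sigma K^{5/2}}{R\sqrt b}\Big\}.$$
With probability at least $3/4$, its output satisfies
$$f(y)-f(x^*)=O\Big(\frac{\Lambda R^2}{K^3}+\frac{LR^2}N+\frac{\sigma R}{\sqrt N}\Big).$$
Apart from the queries, the algorithm uses $O(Kd)$ arithmetic operations per sample.

*Proof.* The nonzero vectors $u$ of different rounds are orthonormal. Hence their values $\|u\|_H^2$ sum to at most $\Lambda$ on every run. Initially $\Phi\le\Lambda R^2/2+R^2/\eta$. Let $Z$ be the number of truncated rounds. Summing Lemma 2 over the rounds gives
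$$\mathbb E\Big[\Phi_{\rm final}+\frac{\Gamma^2Z}{4\eta}\Big]\le\frac{R^2}\eta+\frac{\Lambda R^2}2+2K\Gamma^2\Lambda+\frac{3\eta\sigma^2K^5}b\le\frac{3R^2}\eta .$$
In particular, $\mathbb EZ\le K/16$. By Markov's inequality, with probability at least $3/4$ we have both $Z\le K/2$ and $\Phi_{\rm final}\le24R^2/\eta$. On this event $A\ge(K/14)^3$, and so
$$f(y)\le\Phi_{\rm final}/A=O\big(R^2/(\eta K^3)\big).$$
Substituting the value of $\eta$ proves the error bound. The bound on the arithmetic follows by storing an orthonormal basis of $U$. ∎

As an example, let $f(x)=\mathbb E\,\ell(\langle a,x\rangle,Y)$, where $\mathbb E\|a\|^2\le1$ and $\ell$ is convex, $1$-Lipschitz and $1$-smooth in its first argument. We may take $H=\mathbb E[aa^\top]$ and $L=\Lambda=\sigma=1$. For fixed $R$, one pass over $N$ examples in $O(N^{1/6})$ rounds then has error $O(N^{-1/2})$. The batch size is of order $N^{5/6}$, compared with $N^{3/4}$ in the guarantee for accelerated minibatch SGD.

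We turn to the lower bound. We use a smoothed chain of hidden directions, following Nemirovski [1994] and Diakonikolas and Guzmán [2019]. Queries far from the origin could expose the entire chain, so we add a graded multiple of the norm to its pieces, as in Garg et al. [2021]. The point of the proof is that this protection increases the trace by only a logarithmic factor.

**Theorem 2.** Fix $\beta,R>0$ and $p\in[1,\infty]$. Let $k=K+1$ and $\ell=\ln(4k(N+1))$, and suppose that $d\ge400k^3\ell$. If $p>1$, suppose also that $(d/k)^{1-1/p}\ge72\ell$. For every algorithm with $K$ rounds and $N$ samples there is an $H$-smooth $f$ with $\|H\|_p\le\beta$ and $\|x^*\|\le R$ on which, with probability at least $1/2$, the error exceeds
$$\frac{\beta R^2}{300\,k^{2+1/p}}\quad\text{if }p>1,\qquad\qquad\frac{\beta R^2}{7400\,k^3\ell}\quad\text{if }p=1.$$
This holds even if queries return exact gradients and function values.

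*Proof.* Let $V$ be a $k\times d$ matrix whose rows $v_1,\dots,v_k$ are uniformly random orthonormal vectors. Set $\omega^2=4\ell/d$ and $t(x)=\sqrt{1+\omega^2\|x\|^2}$. For $i\le k$ and $(u,t)\in\mathbb R^k\times\mathbb R$, define
$$\phi_i(u,t)=\max\Big\{-k,\ \max_{j\le i}\big[u_j+6(k+1-j)t\big]\Big\},$$
$$\psi_i(u,t)=\min_{u',t'}\big\{\phi_i(u',t')+\|u'-u\|^2+6k(t'-t)^2\big\}.$$
Let $f_i(x)=\psi_i(Vx,t(x))$ and $f=f_k$.

At the minimizer $(u',t')$ we have $\nabla\psi_i(u,t)=(2(u-u'),12k(t-t'))\in\partial\phi_i(u',t')$. Consequently,
$$\|u-u'\|\le\tfrac12,\qquad0\le t-t'\le\tfrac12,\qquad0\le\partial_t\psi_i\le6k.\tag{6}$$
Thus $\psi_i$ is convex and nondecreasing in $t$, so $f_i$ is convex.

The function $\psi_i$ exceeds its linearization by at most $\|\Delta u\|^2+6k(\Delta t)^2$, and $t(\cdot)$ is $\omega$-Lipschitz and $\omega^2I$-smooth. Hence $f$ is $H$-smooth with
$$H=2V^\top V+18k\omega^2I,\qquad\|H\|_p\le2k^{1/p}+72k\ell\,d^{1/p-1}.$$
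This norm is at most $74k\ell$ for $p=1$, and at most $3k^{1/p}$ for $p>1$.

The point $x^*=-10k\sum_jv_j$ has norm $10k^{3/2}$ and satisfies $t(x^*)\le\sqrt2$. Since $-10k+6\sqrt2k<-k$, it attains the minimum value $f(x^*)=-k$.

Now consider an auxiliary run in which round $i$ is answered using $f_i$, and regard the output as a query of round $k$. The queries of round $i$ depend on $V$ only through $v_1,\dots,v_{i-1}$. Given these vectors, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By (1) and a union bound, with probability at least $1/2$, every query $x$ of every round $i$ satisfies
$$|\langle v_j,x\rangle|\le\omega\|x\|\le t(x)\qquad\text{for all }j\ge i.$$

Assume this event. Fix a query $x$ of round $i$, and let $(u',t')$ be the minimizer that defines $f_i(x)$. By (6) we have $t'\ge t(x)/2$. So at $(u',t')$, piece $i$ exceeds each piece $j>i$ by at least $6t'-2t(x)-1\ge0$, and therefore $\phi_k(u',t')=\phi_i(u',t')$. Since $\phi_k\ge\phi_i$ everywhere, $(u',t')$ is also the minimizer that defines $f(x)$. Hence $f$ and $f_i$ have the same value and gradient at $x$.

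By induction on the rounds, the run on $f$ coincides with the auxiliary run. Its output satisfies
$$f(\hat x)\ge u'_k+6t'\ge2t(\hat x)-\tfrac12>0,$$
so the error exceeds $k=\|x^*\|^2/(100k^2)$. By averaging, some fixed $V$ has this property with probability at least $1/2$. The theorem follows by rescaling the argument and the values of $f$, which preserves the ratio of the error to $\|H\|_p\|x^*\|^2$. ∎

**Corollary 1.** Let $Q=\beta R^2/\epsilon\ge4$, and consider the $H$-smooth functions with $\|H\|_p\le\beta$, in all dimensions.

1. Accuracy $\epsilon$ is attainable with $O(Q^{p/(2p+1)})$ rounds and $O(S^2+Q)$ samples.
2. If accuracy $\epsilon$ is attainable with $K$ rounds and $N\ge K$ samples, then $N\ge S^2/64$. Moreover, $K+1=\Omega(Q^{p/(2p+1)})$ for $p>1$, and $K+1=\Omega((Q/\log(N+2))^{1/3})$ for $p=1$.

*Proof.* For Item 1, apply Theorem 1 with $L=\beta$ and $\Lambda=K^{1-1/p}\beta$, which is valid by Hölder's inequality.

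The bounds on $K$ in Item 2 follow from Theorem 2. For the bound on $N$ we use the standard pair $f_\pm(x)=2\epsilon(x_1\mp R)^2/R^2$, with $\mathcal N(0,\sigma^2)$ noise in the first coordinate. No point is $\epsilon$-optimal for both functions, so the two transcripts must have total variation distance at least $1/2$. Their KL divergence is at most $32N/S^2$, and Pinsker's inequality gives $N\ge S^2/64$. ∎

When $\epsilon\le\sigma^2/\beta$ we have $Q\le S^2$. Algorithm 1 is then optimal in samples and in rounds at once, up to the logarithmic factor for $p=1$. Substituting $\epsilon=\Theta(N^{-1/2})$ gives the round counts stated in the abstract.

## 5 Minibatch Algorithms in Low Dimension

Theorem 1 might suggest that any speedup available with exact gradients can be combined with the optimal number of samples. In this section we show that, for minibatch algorithms, this is false for the speedup of cutting-plane methods. Here $f$ is $G$-Lipschitz on $\mathbb R^d$, no bound on its smoothness is assumed, and queries return stochastic gradients only.

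**Theorem 3.** There is a universal constant $c>0$ for which the following holds. Let $d\ge2$, $G=d^2\epsilon/R$ and $N=\theta S^2$, where $1\le\theta\le cd/\ln d$. Every minibatch algorithm with $N$ samples that attains accuracy $\epsilon$ on all $G$-Lipschitz instances needs
$$K\ge\frac{cd}{\ln d}\Big(\frac d{\theta\ln d}\Big)^{1/7}$$
rounds.

The proof is given in Appendix A. The hard function has variables $(x,y)$ and contains a chain of $J$ hidden directions in $x$. A new link of the chain becomes visible only if the query predicts $Wx$, for a hidden matrix $W$. The noise masks the rows of $W$, so the algorithm must learn about $W$ from the identity of the active piece, which carries $O(\log d)$ bits per round. Each link then costs $\widetilde\Omega(d)$ rounds. A chain was combined with a random-matrix barrier by Marsden et al. [2022], for the different purpose of proving memory lower bounds.

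**Corollary 2.** If $S^2=d$ and $GR/\epsilon=d^2$, then every algorithm that attains accuracy $\epsilon$ needs $\Omega(d^{9/8}/\log d)$ queries, regardless of its number of rounds.

*Proof.* An algorithm with a budget of $N$ queries can be run as a minibatch algorithm with $K=N$. We may enlarge the budget so that $N\ge d$. If $N>cd^2/\ln d$ there is nothing to prove. Otherwise, Theorem 3 with $\theta=N/d$ gives $N^{8/7}\ge c\,d^{9/7}/(\ln d)^{8/7}$. ∎

This rules out a query complexity of $\widetilde O(d+S^2)$. The next theorem shows that the factor $d$ in the sample complexity can nevertheless be removed by using more rounds.

**Theorem 4.** For every $T\ge d$ there is a minibatch algorithm that attains accuracy $\epsilon$ on all $G$-Lipschitz instances with $\widetilde O(T)$ rounds and
$$\widetilde O\big(T+S^2(1+d^2/T)\big)$$
samples. Here $\widetilde O$ hides factors polylogarithmic in $T$ and $GR/\epsilon$.

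The proof is given in Appendix B. Taking $T=d^2$ gives $\widetilde O(d^2+S^2)$ samples in $\widetilde O(d^2)$ rounds. Taking $T=d(1+S)$ gives $\widetilde O(d+dS+S^2)$ samples. For $T=d$ and $S\ge1$, the sample bound $\widetilde O(dS^2)$ is optimal up to logarithmic factors by Theorem 3.

## 6 Discussion

We determined how many rounds sample-optimal stochastic convex optimization needs under a Schatten norm bound on the curvature. We also showed that the noiseless and statistical complexities of Lipschitz convex optimization do not simply add.

Two questions are not settled here. First, Algorithm 1 queries different points within a batch, and we do not know whether a minibatch algorithm can attain $N^{1/6}$ rounds under a trace bound. Theorem 3 does not exclude this, since its instances have no useful smoothness bound. Second, for Lipschitz objectives, we locate the number of minibatch rounds needed at near-optimal sample complexity only between $d^{8/7}$ and $d^2$.

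## References

- A. Agafonov, A. Ashabokov, D. Kamzolov, A. D'yakonov, A. Gasnikov and M. Takáč. Matching the lower bounds: stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693, 2026.
- D. Atkinson and P. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming*, 1995.
- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. *NeurIPS*, 2022.
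- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- A. Cotter, O. Shamir, N. Srebro and K. Sridharan. Better mini-batch algorithms via accelerated gradient methods. *NIPS*, 2011.
- O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
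- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
- G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- A. Marsden, L. O'Carroll, A. Sidford and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*, 2025.
- S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
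- B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## A Proof of Theorem 3

Let $C$ be a sufficiently large universal constant, and set
$$J=\Big\lfloor\Big(\frac d{C\theta\ln d}\Big)^{1/7}\Big\rfloor,\qquad d_1=\lceil2^{14}J^4\ln d\rceil,\qquad d_2=d-d_1 .$$
For $c$ small enough we have $J\ge2$ and $d_2\ge d/2$. It suffices to rule out algorithms with $K\le Jd/(16\ln(3d))$. We may assume that the algorithm respects its budgets on every sequence of answers.

**The instance.** Set
$$r=8J^{3/2},\qquad\kappa=25J,\qquad\gamma=4\kappa\sqrt{d_2},\qquad s^2=2N\kappa^2/d_2.$$
Draw uniformly random orthonormal vectors $v_1,\dots,v_J\in\mathbb R^{d_1}$. Independently, draw a matrix $W$ with independent rows $w_1,\dots,w_{d_2}\sim\mathcal N(0,\kappa^2I_{d_1})$. On $\mathbb R^{d_1}\times\mathbb R^{d_2}$, consider the following functions, which we call pieces:

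- the constant $0$;
- the wall $\|x\|-r$;
- the links $\langle v_l,x\rangle+4(2J-l)$, for $1\le l\le J$;
- the constraints $\pm(\gamma y_i-\langle w_i,x\rangle)$, for $1\le i\le d_2$.

From every piece except the constant, subtract an independent offset that is uniform on $[0,1]$. Let $f$ be the maximum of the resulting pieces, of which there are at most $3d$.

The oracle *selects* the first maximizing piece in a fixed order. It returns the gradient of that piece, plus $\mathcal N(0,s^2I_{d_1})$ noise in the $x$ coordinates. We will make $f$ differentiable at the end of the proof. All runs considered below use the same noise variables and the same internal randomness of the algorithm.

The point $x^*=-8J\sum_lv_l$, $y^*=Wx^*/\gamma$ attains the minimum value $0$, and $\|x^*\|=r$. Call the instance *valid* if $\|y^*\|\le r$ and $\|W\|_F^2\le16d_1d_2\kappa^2$. By Markov's inequality, the instance is valid with probability at least $7/8$. A valid instance is $100Jd$-Lipschitz and has a minimizer of norm at most $\sqrt2r$.

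For target accuracy $J$, the two scale-invariant parameters $(\sigma R/\epsilon)^2$ and $GR/\epsilon$ of a valid instance are
$$\frac{d_1s^2\cdot2r^2}{J^2}=O\Big(\frac{NJ^7\ln d}d\Big)\qquad\text{and}\qquad\frac{100Jd\cdot\sqrt2r}J=O(dJ^{3/2}).$$
For $C$ large, these are at most $S^2$ and $d^2$, respectively. After rescaling, the algorithm must therefore attain accuracy $J$ on every differentiable convex function that obeys these bounds.

Let $(x^{(l)},y^{(l)})$ be the first query at which link $l$ is selected. Let $B$ be the event that all $J$ of these queries exist and that, for $2\le l\le J$,
$$\operatorname{dist}\big(x^{(l)},\operatorname{span}(x^{(1)},\dots,x^{(l-1)})\big)\ge1,\qquad\|\gamma y^{(l)}-Wx^{(l)}\|_\infty\le8J.\tag{7}$$

**Step 1: a good output requires $B$.** For $0\le k<J$, let *run $k$* be the run on the function from which links $k+1,\dots,J$ have been deleted. This run does not involve $v_{k+1},\dots,v_J$. The true run makes the same queries as run $k$, up to and including the first query at which a link of index greater than $k$ is selected.

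Set $\omega=1/(4r)$. For each $k$, and each query or output $(x,y)$ of run $k$, consider the span of $x$ and of those points $x^{(1)},\dots,x^{(k)}$ that exist in run $k$. Let $E$ be the event that, for every such subspace and every $l>k$, the projection of $v_l$ onto the subspace has norm at most $\omega$.

Each of these subspaces has dimension at most $J$. We condition on $v_1,\dots,v_k$ and on run $k$, and apply (1) with threshold $\omega/\sqrt J$ to an orthonormal basis of the subspace. A union bound gives
$$\Pr(E^c)\le2J^3(K+1)\exp\Big(-\frac{d_1\omega^2}{4J}\Big)\le2J^3(K+1)d^{-4}\le\tfrac18 .$$

Assume $E$. Suppose that links $1,\dots,k$ have appeared in this order, and let $(x,y)$ be the first query at which some link $l>k$ is selected. Comparing this link with the wall gives
$$\|x\|-r-1\le\omega\|x\|+8J-4,$$
and so $\|x\|\le4r$. Hence $|\langle v_{l'},x\rangle|\le1$ for all $l'>k$. Link $k+1$ therefore exceeds every later link by at least $4-2-1>0$, which shows that $l=k+1$. It also follows that $f(x,y)\le8J-3$, which gives the second condition in (7).

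If $k\ge1$, comparing links $k+1$ and $k$ gives $\langle v_k,x\rangle\le-2$. Let $X=\operatorname{span}(x^{(1)},\dots,x^{(k)})$. By $E$, applied to run $k-1$, the projection of $v_k$ onto $X$ has norm at most $\omega$. Therefore
$$2\le|\langle v_k,x\rangle|\le\omega\|x\|+\operatorname{dist}(x,X)\le1+\operatorname{dist}(x,X),$$
which is the first condition in (7). By induction on $k$, if link $J$ is ever selected then $B$ holds.

If link $J$ is never selected, the output $(x,y)$ is that of run $J-1$. When $\|x\|>4r$, the wall gives $f(x,y)\ge3r-1$. Otherwise, link $J$ gives $f(x,y)\ge4J-2$. Thus on $E\setminus B$ the output has value at least $2J$.

**Step 2: $B$ is unlikely.** Condition on $v_1,\dots,v_J$ and on the internal randomness of the algorithm. For a sequence $\pi$ of $K$ pieces, define the *scripted run*, in which round $k$ is answered with the noisy gradient of piece $\pi_k$, whether or not this piece is maximal. (We take the gradient of the wall at $x=0$ to be zero.) The true run equals the scripted run for one of at most $(3d)^K$ sequences $\pi$.

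Fix a sequence $\pi$ that contains every link. Its scripted run depends on $W$ only through observations of rows $w_i$ with additive $\mathcal N(0,s^2I)$ noise. Let $n_i$ be the number of observations of $w_i$. Batch sizes and query points are functions of earlier observations, so the likelihood of the transcript factorizes over the rows. Given the transcript, the rows are therefore independent Gaussians with covariances $(\kappa^{-2}+n_is^{-2})^{-1}I$.

Since $\sum_in_i\le N$, at least $d_2/2$ rows have $n_i\le2N/d_2$. Each of these rows has conditional variance at least $\kappa^2/2$ in every direction.

The points $(x^{(l)},y^{(l)})$ are determined by $\pi$ and the transcript. Suppose that they satisfy the first condition in (7), and let $w_i$ be one of the rows just described. Conditioned also on $\langle w_i,x^{(1)}\rangle,\dots,\langle w_i,x^{(l-1)}\rangle$, the variable $\langle w_i,x^{(l)}\rangle$ is Gaussian with variance at least $\kappa^2/2$. It falls in a given interval of length $16J$ with probability at most $16J/(\kappa\sqrt{\pi})<1/e$, where in this expression $\pi$ is the usual constant.

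Multiplying over $l=2,\dots,J$ and over these rows, and then summing over the sequences of pieces,
$$\Pr(B)\le(3d)^Ke^{-(J-1)d_2/2}\le e^{Jd/16-Jd/8}\le\tfrac18 .$$
Together with Step 1, this shows that the output has value at least $2J$ with probability at least $3/4$.

**Step 3: differentiability.** Scripted runs do not depend on the offsets, and there are finitely many of them. Hence, almost surely, no two pieces tie at any query of the true run.

Let $f^\mu$ be the Moreau envelope of $f$ with parameter $\mu>0$. It is convex and differentiable, has the same minimizers as $f$, obeys the same Lipschitz bound, and converges to $f$ as $\mu\to0$. At a point with a unique maximal piece, $\nabla f^\mu=\nabla f$ for all sufficiently small $\mu$. This includes the wall, whose proximal step is radial.

Hence the runs on $f^\mu$ and on $f$ coincide with probability tending to $1$ as $\mu\to0$. For small $\mu$, the algorithm therefore has error at most $J$ on $f^\mu$ with probability at most $1/3$. If it attained accuracy $J$ on every valid instance, this probability would be at least $\frac78\cdot\frac34$, a contradiction. ∎

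## B Proof of Theorem 4

The algorithm runs SGD in a variable metric, and makes a rank-one update to the metric when the gradient is large, as in Online Newton Step [Hazan et al., 2007]. An update is revoked once the iterate has moved far along its direction. This device is due to Gupta et al. [2026], and is related to the constraint dropping of Atkinson and Vaidya [1995]. What we add is that only the metric updates need accurate gradients, and that there are only $\widetilde O(d)$ of them.

Let $m=\lceil Cd\ln(2+GR/\epsilon)\rceil$ for a large universal constant $C$. Increasing $T$ by a logarithmic factor if necessary, assume that $T$ is an integer with $T\ge4m$. Set
$$h=\frac R{\sqrt m},\qquad G_0=\frac{\epsilon\sqrt T}{40R},\qquad\eta=\frac R{G_0\sqrt T},\qquad\nu=\frac{G_0}{144\sqrt m}.$$

By the geometric median of means [Minsker, 2015], $O((1+\sigma^2/\alpha^2)\log(1/\delta))$ samples at one point estimate the gradient to within $\alpha$ with probability at least $1-\delta$. We call the result an *$\alpha$-estimate*, and use $\delta=1/(8(T+2560m))$.

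> **Algorithm 2: SGD with Revocable Cuts**
>
> Maintain a point $z$, initially $0$, and a set $\mathcal A$ of active cuts $(q_i,z_i)$, initially empty. Write $M=I+\sum_{i\in\mathcal A}q_iq_i^\top$ and $s_i=\langle q_i,z_i-z\rangle$.
>
> The operation Move$(g)$ sets $z\leftarrow z-M^{-1}g$, and then removes every cut with $|s_i|\ge h/2$.
>
> In each iteration, compute a $(G_0/4)$-estimate $\tilde g$ at $z$, and do one of the following.
>
> - *Gradient step,* if $\|\tilde g\|_{M^{-1}}\le G_0$. Record $z$, and let $\hat g$ be the mean of $1+\lceil\sigma^2/G_0^2\rceil$ fresh samples at $z$. Call Move$(\eta\tilde g)$. Then split $\Delta=\eta(\hat g-\tilde g)$ into equal parts of norm at most $h/2$, and call Move on each part.
> - *Cut,* otherwise. Compute a $\nu$-estimate $\bar g$ at $z$, and set $q=\bar g/(4\|\bar g\|_{M^{-1}})$. Add $(q,z)$ to $\mathcal A$, and call Move$(hq)$.
>
> After $T$ gradient steps, return the average of the recorded points. Abort if the number of cuts made reaches $1280m$.

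Each iteration takes two rounds. A gradient step uses $\widetilde O(1+S^2/T)$ samples, and a cut uses $\widetilde O(1+mS^2/T)$ samples. This gives the stated complexity.

With probability at least $7/8$, no estimate fails. For the analysis, we freeze the process as soon as an estimate fails or an iteration starts with $\|z-x^*\|>9R$.

**The active cuts.** Since $M\succeq I$, every cut has $\|\bar g\|_{M^{-1}}\ge G_0/2$. Hence $\|q_i\|\le1+20GR/\epsilon$. Since also $\langle\nabla f(z_i),z_i-x^*\rangle\ge0$,
$$s_i^*:=\langle q_i,z_i-x^*\rangle\ge-\frac{9R\nu}{2G_0}=-\frac h{32}.$$

When $q_i$ was added, it had squared dual norm $1/16$ in a metric that contained all earlier cuts that are still active. The matrix determinant lemma and the AM–GM inequality therefore give
$$(17/16)^{|\mathcal A|}\le\det M\le\big(1+|\mathcal A|\max_i\|q_i\|^2/d\big)^d .$$
For $C$ large, this implies $|\mathcal A|\le m$.

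Every call Move$(g)$ has $\|g\|_{M^{-1}}\le h/2$. Since $q_iq_i^\top\preceq M$, the call changes each $s_i$ by at most $h/2$. Thus $|s_i|\le h$ at all times, including the moment of removal.

**The potential.** Define
$$\Psi=\tfrac12\|z-x^*\|^2+\sum_{i\in\mathcal A}\big[s_i^*(h-s_i)+\tfrac12s_i^2\big].$$
Each bracket is at least $s_i^2/2-h^2/16$. Hence removing a cut decreases $\Psi$ by at least $h^2/16$.

For fixed $\mathcal A$, the potential is a quadratic function of $z$ with gradient $M(z-x^*)$. Before its removals, Move$(g)$ therefore changes $\Psi$ by
$$-\langle g,z-x^*\rangle+\tfrac12\|g\|_{M^{-1}}^2.\tag{8}$$
Adding a cut $i$ increases $\Psi$ by $hs_i^*$. By (8), the move that follows changes $\Psi$ by at most $-hs_i^*+h^2/32$.

Let $n_c$ be the number of cuts made so far, and let $D$ be the sum of $f(z)-f(x^*)$ over the recorded points. Set
$$X=\Psi+\frac{h^2}{32}n_c-\frac{h^2}{16}|\mathcal A|+\frac{R^2}8+\eta D .$$
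Initially $X\le R^2$, and by the preceding bounds neither cuts nor removals increase $X$. Since $h^2|\mathcal A|\le R^2$,
$$X\ge\tfrac12\|z-x^*\|^2+\frac{h^2}{32}n_c+\eta D.\tag{9}$$

During a gradient step that starts at $z$, the iterate stays within Euclidean distance $\eta G_0+\|\Delta\|$ of $z$. By (8), the moves of this step, excluding removals, change $\Psi$ by at most
$$-\eta\langle\hat g,z-x^*\rangle+\eta^2G_0^2+2\|\Delta\|^2 .$$
Given $\tilde g$ and the past, we have $\mathbb E\hat g=\nabla f(z)$ and $\mathbb E\|\Delta\|^2\le\frac{17}{16}\eta^2G_0^2$. By convexity, the expected increase of $X$ in the step is at most $4\eta^2G_0^2=4R^2/T$.

**Conclusion.** Let $t$ count the gradient steps. The frozen process $X+4R^2(T-t)/T$ is a nonnegative supermartingale with initial value at most $5R^2$. By Ville's inequality, it stays below $40R^2$ with probability at least $7/8$.

Suppose that this happens and that no estimate fails, which together have probability at least $3/4$. By (9), we have $\|z-x^*\|<9R$ and $n_c<1280m$ after every iteration. The process is therefore neither frozen nor aborted. By convexity and (9), the error of the output is at most $D/T\le40R^2/(\eta T)=\epsilon$. ∎
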